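# Converse passivity theorems for linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying system can be stable in every passive environment without being passive. This paper determines what replaces passivity for bounded causal linear plants. The closed-loop gain is bounded uniformly over passive environments if, and only if, the plant is strictly passive once power is discounted by a nonincreasing weight with a positive limit. The main result concerns loops with a single external input. For plants of finite order whose gain does not vanish as time tends to infinity, a uniform bound over passive environments carrying initial energy is equivalent to discounted output strict passivity. Counterexamples show that neither assumption on the plant can be removed.

## 1. Introduction

The passivity theorem certifies the stability of a feedback loop from the energy balances of its components. Its converse asks whether a system that interacts stably with every passive environment has to be passive. Colgate and Hogan (1988) proved this for scalar linear time-invariant systems, and Stramigioli (2015) developed the consequences for robot design. Khong and van der Schaft (2017) formulated three input-output versions. They rely on the S-procedure of Megretski and Treil (1993), for which they assume a time-invariant plant. Related converse results appear in Khong and Kao (2019) and Cyrus and Lessard (2021).

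A robot with scheduled stiffness or damping is not time-invariant. What does stable interaction require of it? Passivity is too much to ask. Consider a mass whose damping is negative for one second:
$$\dot y=-(1-a(t))y+u,\qquad y(0)=0,\qquad a=2\cdot\mathbf 1_{[0,1]}. \tag{1}$$
Every smooth $y$ supported in $(0,1)$ is an output with $\int uy=-\int y^2$, so (1) is not passive. However, $\rho(t)=\exp(2\int_t^\infty a)$ satisfies $\rho uy=\frac{d}{dt}(\rho y^2/2)+\rho y^2$. As shown below, this bounds the gain from external force to velocity uniformly over all passive environments.

Theorem 3.4 in the arXiv version of Khong and van der Schaft (2018) asserts that output strict passivity remains necessary for the sum of a linear time-invariant system and a passive linear one. Every bounded causal linear $G$ is such a sum, since $G=-kI+(G+kI)$ with $k$ large. Hence (1) shows that this assertion needs amending.

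This paper proves that a discount such as $\rho$ is the right amendment. Theorems 4 and 5 treat loops with two external inputs and cover all bounded causal linear plants. The main result, Theorem 6, treats the single external input that is typical of robotics. In that case a discount must exist for plants of finite order whose gain does not die out, but it need not exist otherwise (Section 5).

The closest earlier time-varying result is the converse small-gain theorem of Shamma (1991), stated through the asymptotic gain of a fading-memory system; see also Feintuch (1998). The destabilizing chain in Theorem 4 adapts that line of argument. Decreasing weights are a classical sufficient device (Desoer and Vidyasagar, 1975). The main contribution here is their necessity in Theorem 6, where the supplied energy gives no control over the size of the input.

## 2. Notation and preliminaries

Let $L_2$ be the space of square-integrable functions $[0,\infty)\to\mathbb R^m$, and $L_{2e}$ its extended space. For an interval $J$, let $P_J$ denote multiplication by its indicator. Write $P_T=P_{[0,T)}$, $\langle u,y\rangle_T=\langle P_Tu,P_Ty\rangle$ and $\|u\|_T=\|P_Tu\|$.

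A *plant* is a bounded linear operator $G$ on $L_2$ that is causal, meaning $P_TGP_T=P_TG$ for all $T$. It extends to $L_{2e}$ by causality. It has *order at most $n$* if $(I-P_T)GP_T$ has rank at most $n$ for every $T$. This holds for time-varying state-space systems with $n$ states. It is *persistent* if
$$\inf_T\|G(I-P_T)\|>0.$$
The energy supplied up to time $t\in[0,\infty]$, and the square root of its peak, are
$$q_t(u)=\langle u,Gu\rangle_t,\qquad N(u)=\big(\max_t q_t(u)\big)^{1/2}.$$
Both are continuous in $u\in L_2$. Moreover, $N(\lambda u)=|\lambda|N(u)$ and $q_t(P_su)=q_{\min(s,t)}(u)$.

An *environment* is a causal, possibly nonlinear, map $\Sigma$ on $L_{2e}$. It has *initial energy at most $\beta$* if $\langle u,\Sigma u\rangle_T\ge-\beta$ for all $u,T$, and is *passive* if this holds with $\beta=0$. It is *strictly passive* if, for some $\delta>0$, $\langle u,\Sigma u\rangle_T\ge\delta(\|u\|_T^2+\|\Sigma u\|_T^2)$ for all $u,T$. The interconnection $G\|\Sigma$ is
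$$u_1=e_1-y_2,\quad u_2=e_2+y_1,\quad y_1=Gu_1,\quad y_2=\Sigma u_2. \tag{2}$$

**Definition.** $G\|\Sigma$ has *gain at most $\gamma$* if every solution of (2) satisfies $\|(u_1,y_1)\|_T\le\gamma\|(e_1,e_2)\|_T$ for all $T$. The plant is *interaction stable* if there is $\gamma$ such that
$$\|y_1\|_T^2\le\gamma^2(\|e_1\|_T^2+\beta)$$
for all $T,\beta\ge0$, all environments with initial energy at most $\beta$, and all solutions with $e_2=0$.

As in Khong and van der Schaft (2018), these are bounds on whatever solutions exist. Well-posedness is not part of the definition.

**Definition.** A *discount* is a nonincreasing right-continuous $\rho:[0,\infty)\to(0,\infty)$ with $\rho(\infty)>0$. A plant is *discounted strictly passive* if some discount satisfies $\langle\rho u,Gu\rangle\ge\|u\|^2$ for all $u\in L_2$. It is *discounted output strictly passive* if the same holds with $\|Gu\|^2$ on the right.

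By causality, these inequalities also hold on every $[0,T]$. If $G$ is time-invariant or periodic, shifting $u$ towards infinity replaces $\rho$ by the constant $\rho(\infty)$, and the ordinary notions are recovered.

For $F(t)=\int_0^t\varphi$, integration by parts gives
$$\int_0^T\rho\varphi=\rho(T)F(T)+\int_{(0,T]}F\,d(-\rho). \tag{3}$$
Thus discounting preserves the passivity of an environment, and
$$\langle\rho u,Gu\rangle\le\rho(0)N(u)^2. \tag{4}$$

We also use the energy tank familiar from robotics (see, e.g., Ferraguti et al., 2013):
$$\dot z=b(t)^Tu_2,\qquad y_2=b(t)z,\qquad b\in L_2. \tag{5}$$
It satisfies $\langle u_2,y_2\rangle_T=\frac12(z(T)^2-z(0)^2)$. For $z(0)=0$ it is linear, bounded and passive.

**Lemma 1.** *A plant is interaction stable if, and only if, there is $C$ with $\|Gu\|\le CN(u)$ for all $u\in L_2$.*

*Proof.* For sufficiency, a solution with $e_2=0$ satisfies $q_t(u_1)\le\|e_1\|_T\|y_1\|_T+\beta$ for $t\le T$. The hypothesis applied to $P_Tu_1$ gives $\|y_1\|_T^2\le C^2(\|e_1\|_T\|y_1\|_T+\beta)$, and the required bound follows.

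For necessity, let $N(u)\le1$. In (5), take $z(t)=(4-2q_t(u))^{1/2}$ and $b=-u/z$. This tank has initial energy $2$ and maps $Gu$ to $-u$. We obtain a solution with $e_1=0$, so $\|Gu\|^2\le2\gamma^2$. Homogeneity completes the proof. ∎

## 3. Piecewise passivity

A *partition* divides $[0,\infty)$ into finitely many consecutive intervals $J_1,\dots,J_L$. A plant is *piecewise passive* if, for some partition, $\langle v,Gv\rangle\ge0$ whenever $v$ is supported in a single interval.

**Lemma 2.** *Let $\mathcal O\subset L_2\setminus\{0\}$ be open. Either there is a partition none of whose intervals supports an element of $\mathcal O$, or there is an infinite sequence of disjoint compact intervals, monotone in time, each of which supports one.*

*Proof.* Call an interval bad if it supports an element of $\mathcal O$. By openness, the interior of a bad interval contains a compact bad interval. If all left neighbourhoods of some point of $(0,\infty]$ are bad, or all right neighbourhoods of some point of $[0,\infty)$ are bad, the sequence can be chosen recursively.

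Otherwise every point of $[0,\infty]$ has an interval neighbourhood neither side of which is bad. The centres and endpoints of a finite subcover define the partition. ∎

**Lemma 3.** *If $G-\epsilon I$ is piecewise passive for some $\epsilon>0$, then $G$ is discounted strictly passive.*

*Proof.* Let $\rho=\theta^{2j}$ on $J_j$, with $0<\theta<1$, and set $v_j=\theta^jP_{J_j}u$. By causality,
$$\langle\rho u,Gu\rangle=\sum_j\langle v_j,Gv_j\rangle+\sum_{i<j}\theta^{j-i}\langle v_j,Gv_i\rangle\ge\Big(\epsilon-\frac{\theta\|G\|}{1-\theta}\Big)\sum_j\|v_j\|^2.$$
Choose $\theta$ small and rescale $\rho$. ∎

## 4. Discounted passivity as the exact condition for stable interaction

Three converse theorems follow. In the first, the closed-loop gain may depend on the environment.

**Theorem 4.** *For a plant $G$, the interconnection $G\|\Sigma$ has finite gain for every strictly passive $\Sigma$ if, and only if, $G+\epsilon I$ is discounted strictly passive for every $\epsilon>0$. Linear environments suffice for necessity.*

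*Proof.* For sufficiency, let $\Sigma$ have margin $\delta$ and let $\rho$ be a discount for $G+\frac\delta2I$. Write $\|x\|_\rho^2=\langle\rho x,x\rangle_T$. The power balance $u_1^Ty_1+u_2^Ty_2=e_1^Ty_1+e_2^Ty_2$ and (3) give
$$\delta\|y_2\|_\rho^2-\tfrac\delta2\|u_1\|_\rho^2\le\langle\rho e_1,y_1\rangle_T+\langle\rho e_2,y_2\rangle_T.$$
Substitute $y_2=e_1-u_1$ and $y_1=Gu_1$. Since $\rho$ is bounded above and away from zero, $\|u_1\|_T^2\le C(\|e\|_T\|u_1\|_T+\|e\|_T^2)$ with $C$ independent of $T$. The gain is therefore finite.

For necessity, rescale the signals so that $\|G\|<1$. By Lemma 3, it suffices to show that $G+\epsilon I$ is piecewise passive for every $\epsilon>0$. Suppose this fails for some $\epsilon$. Lemma 2 gives a monotone sequence of disjoint compact intervals $J$, each supporting a $v$ with $\langle v,Gv\rangle<-\epsilon\|v\|^2$.

The operator $S=(I-G)(I+G)^{-1}$ is causal. For $a=P_J(v+Gv)$ we have $P_JSa=P_J(v-Gv)$. Hence $a\ne0$ and
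$$\|P_JSa\|^2\ge\|a\|^2+4\epsilon\|v\|^2\ge\lambda^4\|a\|^2,\qquad\lambda=(1+\epsilon)^{1/4}.$$

Split the sequence into consecutive groups of sizes $K=2,3,\dots$, and label each group chronologically as $J_1,\dots,J_K$. Choose multiples $a_k$ of the corresponding vectors $a$ recursively, so that
$$\|a_1\|=1,\qquad b_k=P_{J_k}S(a_1+\dots+a_k),\qquad\|a_{k+1}\|=\|b_k\|/\lambda.$$
One of the two signs of $a_k$ gives $\|b_k\|\ge\|P_{J_k}Sa_k\|\ge\lambda^2\|a_k\|$. With that choice, $\|a_K\|\ge\lambda^{K-1}$.

Let $\Delta$ be the sum over all groups of $\sum_{k<K}a_{k+1}\langle b_k,\cdot\rangle/\|b_k\|^2$. It is causal and has norm $1/\lambda<1$, so $\Sigma=(I+\Delta)(I-\Delta)^{-1}$ is strictly passive.

Fix a group, and let $a=\sum_ka_k$ and $b=Sa$. Then
$$u_1=\tfrac12(a+b),\qquad y_1=\tfrac12(a-b),\qquad e_1=-e_2=\tfrac12(a-\Delta b)$$
define a solution of (2). Up to the end $T$ of the group, $a-\Delta b=a_1$. The gain is thus at least $\lambda^{K-1}$ for every $K$, a contradiction. ∎

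A bound that is uniform over the environments removes the $\epsilon$.

**Theorem 5.** *For a plant $G$, there is $\gamma$ such that $G\|\Sigma$ has gain at most $\gamma$ for every bounded passive $\Sigma$ if, and only if, $G$ is discounted strictly passive.*

*Proof.* For sufficiency, the power balance and (3) give
$$\|u_1\|_T^2\le\langle\rho e_1,Gu_1\rangle_T+\langle\rho e_2,e_1-u_1\rangle_T,$$
which yields a bound independent of $\Sigma$.

For necessity, take $0<\epsilon<1/(2\gamma)$. A solution of $(G-2\epsilon I)\|\Sigma$ gives a solution of $G\|\Sigma$ with the same $u_1$ and with inputs $(e_1,e_2-2\epsilon u_1)$. Hence $(1-2\epsilon\gamma)\|u_1\|_T\le\gamma\|e\|_T$. By the proof of Theorem 4, $G-\epsilon I$ is piecewise passive, and Lemma 3 applies. ∎

The proof also shows that these conditions are equivalent to piecewise passivity of $G-\epsilon I$ for some $\epsilon>0$. Ringrose (1965) identified the Jacobson radical of the algebra of causal operators as the set of $R$ for which $\max_j\|P_{J_j}RP_{J_j}\|$ can be made arbitrarily small by a partition. Theorem 5 therefore says that $G$ is strictly passive modulo that radical.

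Theorem 5 does not apply to mechanical systems such as (1), which have no feedthrough. The main result covers them.

**Theorem 6.** *Let $G$ be a persistent plant of finite order.*

*(a) $G$ is interaction stable if, and only if, it is discounted output strictly passive.*

*(b) Suppose only that, with $e_2=0$, the gain from $e_1$ to $y_1$ is bounded uniformly over bounded linear passive environments. Then, for every $t_0$ with $P_{t_0}G\ne0$, the restriction of $G$ to inputs supported in $[t_0,\infty)$ is discounted output strictly passive.*

Lemma 3 is of no use here, because it controls cross terms through $\|u\|$. The next proposition controls them through the peak energy. It does not assume finite order.

**Proposition 7.** *Let $G$ be a persistent plant and $f\in L_2$. Put $p_t(v)=\langle v,f+Gv\rangle_t$, and call $v\in L_2$ affordable if $p_t(v)\le1$ for all $t$. Suppose $\|Gv\|\le C_0$ for all affordable $v$. Then for every $r\ge1$ there is $C$ such that*
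$$\sum_{i=1}^r\big(\|Gu_i\|^2-q_\infty(u_i)\big)\le C\max_t\sum_{i=1}^rq_t(u_i)\qquad\forall\,u_1,\dots,u_r\in L_2. \tag{6}$$

*Proof.* If $w$ is supported after $v$, then at all times after the support of $v$,
$$p_t(v+w)=p_\infty(v)+\langle w,g\rangle_t+q_t(w),\qquad g:=f+Gv. \tag{7}$$
Call $R=1-p_\infty(v)$ the *reserve* left by $v$.

*Step 1: the reserve is bounded.* Let $c=\inf_T\|G(I-P_T)\|$, and let $v$ be affordable and compactly supported, with $R>0$. Set $\lambda^2=R/(2\|G\|)$. Choose a unit vector $w$ with $\|Gw\|\ge c/2$, supported after $v$ and so late that $\lambda|\langle w,g\rangle_t|\le R/2$ for all $t$.

By (7), $v+\lambda w$ is affordable. Hence $\lambda c/2\le2C_0$, which gives $R\le A:=32\|G\|C_0^2/c^2$. By truncation and continuity, every affordable $v$ satisfies
$$p_\infty(v)\ge1-A. \tag{8}$$

*Step 2: the plant is piecewise almost passive.* Let $\delta=1/(2r)$. We claim that, for some partition $J_1,\dots,J_L$,
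$$q_t(w)\ge-\delta N(w)^2\quad\text{for all $t$ and all $w$ supported in one }J_j. \tag{9}$$

Consider the open set $\mathcal O=\{w:q_\infty(w)<-\delta N(w)^2\}$. Let $v$ be affordable with reserve $R>0$, and let $w\in\mathcal O$ be supported after $v$. Normalize $w$ so that $\max_t|q_t(w)|=1$. Then $\min_tq_t(w)\le-\delta$. Put $\ell=\max_t|\langle w,g\rangle_t|$.

- If $\ell\le\sqrt R$, take $\lambda=\sqrt R/2$ and a time $\tau$ with $q_\tau(w)\le-\delta$.
- If $\ell>\sqrt R$, take $\lambda=R/(2\ell)$ and a time $\tau$ with $|\langle w,g\rangle_\tau|=\ell$.

Choose the sign of $w$ so that $\langle w,g\rangle_\tau\le0$. In both cases $\lambda\ell+\lambda^2\le3R/4$, so $v+\lambda P_\tau w$ is affordable. The reserve grows by at least $\delta R/4$ in the first case, and by at least $R/2-R/4$ in the second.

Starting from $v=0$, any $K$ disjoint compact intervals that support elements of $\mathcal O$ thus produce a reserve of at least $(1+\delta/4)^K$. By (8), $K$ is bounded, and Lemma 2 supplies a partition. Since $q_t(w)=q_\infty(P_tw)$ and $N(P_tw)\le N(w)$, it satisfies (9).

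*Step 3: cutting an input costs little.* Let $w$ be supported in $J_j$ with $N(w)\le1$, and let $s\le\tau\le\infty$. Put $w_\pm=P_\tau w\pm P_sw$ and $M=\max_\pm N(w_\pm)^2$. The parallelogram identity gives $q_t(w_+)+q_t(w_-)\le4$. By (9), $M\le4+\delta M$. Therefore
$$N(P_{[s,\tau)}w)^2\le8. \tag{10}$$

*Step 4: the cross terms are bounded.* Let $v$ be supported before $J_j$, with $p_t(v)\le\frac12$ for all $t$. We claim that
$$|\langle w,f+Gv\rangle_t|\le4A\,N(w)\quad\text{for all $t$ and all $w$ supported in }J_j. \tag{11}$$
By homogeneity, it is enough to obtain the bound $4A$ when $N(w)\le1$.

Put $h(t)=\langle w,g\rangle_t$ and $\ell=\max|h|$. After changing the sign of $w$ if necessary, $h(\tau)=-\ell$ for some $\tau$. Let $s$ maximize $h$ on $[0,\tau]$, and set $w'=\frac14P_{[s,\tau)}w$. Then $\langle w',g\rangle_t\le0$ for all $t$, and $\langle w',g\rangle\le-\ell/4$. By (10), $q_t(w')\le\frac12$. Thus $v+w'$ is affordable and $p_\infty(v+w')\le1-\ell/4$. Now (8) gives $\ell\le4A$.

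For $u\in L_2$, write $u^j=P_{J_j}u$, $u^{<j}=\sum_{k<j}u^k$ and $[u]_j=\max_{k\le j}N(u^k)$, with $[u]_0=0$. Causality gives
$$q_t(u)=\sum_j\big(q_t(u^j)+\langle u^j,Gu^{<j}\rangle_t\big). \tag{12}$$
Taking $v=0$ in (11) gives $|\langle u^j,f\rangle_t|\le4AN(u^j)$. We show by induction on $j$ that there are constants $C_j$, $j\ge1$, with
$$|\langle u^j,Gu^{<j}\rangle_t|\le C_jN(u^j)\,[u]_{j-1}. \tag{13}$$

This is trivial for $j=1$. Suppose it holds below $j$. By (12) and the bound on the terms in $f$, there is $\eta>0$ such that $[u]_{j-1}\le\eta$ implies $p_t(u^{<j})\le\frac12$ for all $t$. For such $u$, apply (11) with $v=u^{<j}$ and with $v=0$. This bounds the left side of (13) by $8AN(u^j)$. Rescaling $u^{<j}$ gives (13).

The same argument shows that $u$ is affordable when $[u]_L$ is small enough. By homogeneity, together with (9), (12) and (13),
$$\|Gu\|^2+|q_\infty(u)|\le C'[u]_L^2. \tag{14}$$

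*Step 5: several inputs cannot conceal one another's peaks.* Put
$$Q=\max_t\sum_iq_t(u_i),\qquad a_j=\max_iN(u_i^j),\qquad M_j=\max_i[u_i]_j.$$
Choose $t$ in the closure of $J_j$ in $[0,\infty]$ at which some $q_t(u_i^j)$ equals $a_j^2$. By (9),
$$\sum_iq_t(u_i^j)\ge(1-r\delta)a_j^2=\tfrac12a_j^2.$$
Later intervals contribute nothing to (12) at this time. Hence (9) and (13) give
$$Q\ge\tfrac12a_j^2-C''\big(a_jM_{j-1}+M_{j-1}^2\big).$$
So $a_j^2$ is at most a constant times $Q+M_{j-1}^2$. By induction, $M_L^2$ is at most a constant times $Q$, and (6) follows from (14). ∎

*Proof of Theorem 6.* Sufficiency in (a) follows from (4) and Lemma 1.

For necessity, let $G$ have order at most $n$. By Lemma 1, Proposition 7 applies with $f=0$. Take $r=n+m$. We first show that (6), with the same $C$, holds for families of any finite size. The argument matches Gram matrices, a device also used by Rantzer (1996).

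By density, we may assume that the inputs have compact support and are constant on each cell $[kh,(k+1)h)$ of a common grid. For such an input $u$, let $v_k$ be its value on cell $k$, and let
$$x_k=(I-P_{kh})GP_{kh}u.$$
The vector $x_k$ lies in a fixed space $\mathcal X_k$ of dimension at most $n$. The input and output on cell $k$, as well as $x_{k+1}$, depend linearly on $(x_k,v_k)$.

Let $\Gamma_k$ be the sum of $(x_k,v_k)(x_k,v_k)^T$ over the family, in coordinates on $\mathcal X_k\oplus\mathbb R^m$. It determines $\sum_iu_i^TGu_i$ and $\sum_i|Gu_i|^2$ on cell $k$. It also determines the state block of $\Gamma_{k+1}$.

We construct $r$ inputs with the same matrices $\Gamma_k$, one cell at a time. Suppose their states at time $kh$ form the columns of a matrix $X$, and $XX^T$ is the state block of $\Gamma_k$. This holds at $k=0$, where all states vanish. Since $\Gamma_k$ has size at most $r$, it factors as
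$$\Gamma_k=\begin{bmatrix}Z_1\\Z_2\end{bmatrix}\begin{bmatrix}Z_1\\Z_2\end{bmatrix}^T$$
with $r$ columns. From $XX^T=Z_1Z_1^T$ we get $X=Z_1O$ for an orthogonal $O$. Use the columns of $Z_2O$ as the input values on cell $k$. This matches $\Gamma_k$ and continues the induction. The new inputs vanish once the old ones do, and both sides of (6) are unchanged.

Now consider the continuous functions on $[0,\infty]$ given by
$$F(t)=\sum_i\big(Cq_t(u_i)+q_\infty(u_i)-\|Gu_i\|^2\big),$$
where $(u_i)$ ranges over all finite families. They form a convex cone. By (6), this cone misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $[0,\infty]$ with $\int F\,d\mu\ge0$ for all such $F$. For a single input, Fubini's theorem turns this into
$$\|Gu\|^2\le\langle\rho u,Gu\rangle,\qquad\rho(t)=1+C\mu\big((t,\infty]\big).$$
This proves (a).

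For (b), the interval $[0,t_0)$ is used to charge the tank. Choose $u_0$ supported there with $\|Gu_0\|_{t_0}=1$, and let $f=(I-P_{t_0})Gu_0$. Let $v$ be affordable for this $f$ and supported in $[t_0,\infty)$.

In (5), take $z(0)=0$ and $b=2Gu_0$ on $[0,t_0)$. The input $G(u_0+v)$ then gives $z(t_0)=2$. Afterwards, take $z=(4-2p_t(v))^{1/2}$ and $b=-v/z$. Then $u_1=u_0+v$ solves (2) with
$$e_2=0,\qquad e_1=u_0+P_{t_0}(bz).$$
This $e_1$ does not depend on $v$, so $\|Gv\|$ is bounded uniformly in $v$. The restricted plant is persistent and has order at most $n$. Proposition 7 and the argument above therefore apply to it. ∎

Proposition 7 also has a consequence for networks. Its proof bounds $\sum_i\|Gu_i\|^2$ by a constant times $Q$. By Lemma 1, any finite number of copies of a persistent interaction stable plant, of any order, are jointly interaction stable in a shared environment.

## 5. The roles of finite order and persistence

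**Theorem 8.** *There exist scalar interaction stable plants for which no nonincreasing $\rho:[0,\infty)\to[0,\infty)$ satisfies $\langle\rho u,Gu\rangle\ge\|Gu\|^2$ on $L_2$. One such plant is persistent, and another has finite order.*

*Proof.* Both plants are built from blocks that several inputs can exploit much more efficiently than one.

*The block.* Fix $d\ge1$. Choose unit vectors $s_1,\dots,s_{p-1}\in\mathbb R^d$ such that $\max_j(s_j^Ta)^2\ge|a|^2/2$ for all $a$. The matrices $W_j=s_js_j^T+I/d$ are positive definite and have trace $2$. For $\xi=(\xi_1,\dots,\xi_p)\in(\mathbb R^d)^p$, define
$$H(\xi)=\sum_{j<p}(\xi_j-\xi_{j+1})^TW_j(\xi_j-\xi_{j+1})-\frac\epsilon p|\xi|^2.$$
Let $(H_{kl})$ be the symmetric matrix of this form. Its diagonal is positive for small $\epsilon>0$. On $[0,pd)$, set
$$(Bu)(t)=H_{kk}u(t)+2\sum_{l<k}H_{kl}\bar u_l\quad\text{for }t\in[k-1,k),\qquad\bar u_l=\int_{l-1}^lu.$$
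For this block, $q_k(u)\ge H(\Pi_k\bar u)$, where $\Pi_k$ keeps the first $k$ scalar coordinates. If $u$ is constant on each unit interval, equality holds and $q_t(u)$ is affine between integers.

For every sufficiently small $\epsilon$, depending on $d$, the block has three properties.

(B1) *There is $C_B$ with $\|Bu\|^2\le C_BN(u)^2$.* The compression of $B$ to each unit interval is a positive constant gain. The claim follows from the proof of Lemma 3 and (4).

(B2) *For every $u$, $-q_{pd}(u)\le3\epsilon N(u)^2$.* Suppose $q_{pd}(u)<0$. Then $H(\bar u)<0$, and we may normalize $|\bar u|^2=p$, so that $-q_{pd}(u)\le\epsilon$. As $\epsilon\to0$, all such $\bar u$ approach the set $\{(a,\dots,a):|a|=1\}$ uniformly. On that set, with $\epsilon=0$, we have $\max_jH(\Pi_{jd}\xi)=\max_ja^TW_ja\ge\frac12$. Hence $N(u)^2\ge\frac13$ for small $\epsilon$.

(B3) *There are $d$ inputs with $\sum_iq_t(u_i)\le4$ for all $t$ and $\sum_iq_{pd}(u_i)=-\epsilon d$.* Take the step inputs with $\bar u=(a,\dots,a)$, where $a$ runs through the standard basis. If coordinate $k$ belongs to $\xi_j$, then $\sum_iq_k(u_i)\le\operatorname{tr}W_{j-1}+\operatorname{tr}W_j\le4$, with $W_0=W_p=0$.

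*Concatenation.* Place scaled blocks $\kappa_\nu B_\nu$, with $\kappa_\nu>0$, on successive intervals $[\alpha_\nu,\omega_\nu)$, $\nu\ge0$, starting at $\alpha_0=0$. No memory is carried from one interval to another. For an input $u$ of the whole plant, let $R(t)=N(u)^2-q_t(u)\ge0$.

The peak energy supplied within block $\nu$ is at most $R(\alpha_\nu)$. By (B1) and (B2),
$$\|P_{[\alpha_\nu,\omega_\nu)}Gu\|^2\le\kappa_\nu C_{B_\nu}R(\alpha_\nu),\qquad R(\omega_\nu)\le(1+3\epsilon_\nu)R(\alpha_\nu). \tag{15}$$
Suppose that $\rho$ satisfies the inequality in the theorem. We may take it right-continuous. Summing over the inputs in (B3) and using (3) gives
$$\rho(\omega_\nu)\le\frac{\rho(\alpha_\nu)}{1+\epsilon_\nu d_\nu/4}. \tag{16}$$

*A persistent example.* For each $k\ge1$, use finitely many blocks with $d=2^k$, whose values of $\epsilon$ are sufficiently small and sum to $2^{-k}$. Then $\sum\epsilon_\nu<\infty$ and $\sum\epsilon_\nu d_\nu=\infty$. Choose $\kappa_\nu$ with $\kappa_\nu C_{B_\nu}\le2^{-\nu}$ and $\kappa_\nu\|B_\nu\|\le1$. Between consecutive blocks, insert a unit interval on which $Gu=u$. The resulting plant is bounded and persistent.

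On each inserted interval, $R$ decreases by exactly the output energy. Hence $R(\alpha_\nu)\le\Lambda N(u)^2$, where $\Lambda=\prod(1+3\epsilon_\nu)<\infty$. By (15), the blocks produce output energy at most $2\Lambda N(u)^2$. Since $R\ge0$, the inserted intervals produce at most $(1+3\Lambda\sum\epsilon_\nu)N(u)^2$. Lemma 1 gives interaction stability.

However, (16) forces $\rho(t)\to0$, whereas $\rho\ge1$ almost everywhere on the inserted intervals.

*An example of finite order.* Repeat one block with $d=16$, without inserted intervals. Take $\kappa_\nu=\kappa^\nu$, where
$$(1+3\epsilon)\kappa<1<(1+4\epsilon)\kappa.$$
This plant is bounded and has order at most $pd$. Summing (15) and applying Lemma 1 gives interaction stability.

By (16), $\rho(\alpha_\nu)\le\rho(0)(1+4\epsilon)^{-\nu}$. An input supported in $[\alpha_\nu,\alpha_\nu+1)$ shows that $\rho(\alpha_\nu)\ge H_{11}\kappa^\nu$. These bounds are incompatible for large $\nu$. ∎

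## 6. Conclusions

For bounded causal linear plants with two external inputs, uniform stability against passive environments is equivalent to discounted strict passivity. With one external input and environments that may carry initial energy, it is equivalent to discounted output strict passivity, provided the plant is persistent and of finite order. For such a model of a robot with scheduled impedance, one scalar discount is therefore a complete certificate of stable interaction. The sharp dependence of $\rho(0)/\rho(\infty)$ on the closed-loop gain and the order is not determined here.
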